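# A Sharp Cubic Width Law for One-pass SGD on Two-layer ReLU Networks, and Blow-up Below It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel analyses of one-pass stochastic gradient descent (SGD) usually require a width that grows with the length of the data stream. We determine the exact order of this requirement for two-layer ReLU networks. Let $S$ be the sum of the step sizes, and fix the dimension and a target in the space of the neural tangent kernel (NTK). If the width satisfies $m\gg S^3$, the network follows kernel SGD on every correctly labeled stream, even an adaptively chosen one. If $m\ll S^3$, the approximation can fail on an i.i.d. stream. If the input distribution may also change $\log m$ times, the prediction error can grow to order $\sqrt m$, while that of kernel SGD stays bounded. This blow-up occurs with independent inputs, noiseless labels from a linear function, and arbitrarily small step sizes. For arbitrary bounded labels, the critical width is $S^4$.

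## 1 Introduction

A wide neural network trained from random initialization behaves like a kernel method [13, 9, 8]. Xu and Zhu [21] brought this principle to streaming data, where each sample is used for one gradient step and then discarded. They proved that the kernel of a two-layer ReLU network concentrates uniformly over the sphere. From this they bounded the prediction error after $T$ steps of size $\theta/(t+1)$, at a width of order $d^2+T^{18\theta}$.

Since this width grows with $T$, they stop training early. Later analyses impose similar conditions [22, 3, 24]. Kernel SGD itself needs no such precaution: on noiseless data its error is bounded forever, whatever the inputs and their order [5]. This raises two questions. How long does a network of a given width inherit this stability? And does anything go wrong afterwards?

We answer both, in terms of the total step size $S_T=\sum_{t<T}\eta_t$.

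- **Cubic width suffices.** For a fixed noiseless target, width $m\gg S_T^3+dS_T^2$ keeps the network uniformly close to kernel SGD, simultaneously on all streams (Theorem 1).
- **Below cubic width, SGD can blow up.** There is a stream of independent, correctly labeled inputs that drives the prediction error to order $\sqrt m$ and the cumulative loss to order $m$ (Theorem 2). This is our main result. It holds for every schedule with $\eta_t\le1$ and every Lipschitz target in the NTK space that is not even.
- **The exponents are sharp in two further settings.** The kernel approximation fails at the same width on an i.i.d. stream (Theorem 3). For arbitrary bounded labels, the threshold is $S_T^4$ (Corollary 1).

The blow-up comes from a self-similar cascade. One four-point distribution uses the current error to push the kinks of the network out of a short arc. A second uses the emptied arc to multiply the error by $1000$. The larger error then empties a longer arc in less time.

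**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the supremum norm. The *gate* of a weight vector $w$ at an input $x$ is $\mathbf 1\{\langle w,x\rangle\ge0\}$.

## 2 Related Work

**Sufficient width for streaming data.** The analysis of [21] was extended to deep networks in [22]. Optimal statistical rates for one-pass SGD were obtained in [16], at polynomial width for smooth activations in [3], and for deep ReLU networks in [24]. These works treat i.i.d. data and give sufficient widths. Regret bounds for arbitrary streams appear in [6, 7], for iterates confined near the initialization.

On a ball of radius $\varrho$, the linearization error of a ReLU network is at most about $\varrho^{4/3}m^{-1/6}$ [1, 4, 14]. This estimate already suggests the exponent in Theorem 1. Our proof of that theorem combines the uniform concentration of [21] with the classical energy stability of the least-mean-squares algorithm [5, 11]. The main contribution of this paper is the converse.

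**Lower bounds.** The closest result we know is by Boix-Adserà and Littwin [2]. They find the tight rescaling under which gradient flow on a general smooth model follows its linearization up to a given time. That setting excludes ReLU and has a nonincreasing loss. Other negative results concern what random features can express [23], or networks that remain stuck near their initialization [12].

**Instability of training.** The catapult effect [15] also raises the loss to the order of the width, but it needs a large step size. Data ordering attacks were demonstrated experimentally in [17]. In realizable linear regression, no sequence of tasks increases the parameter error [10]. Theorem 2 shows that wide ReLU networks do not share this property. The tendency of ReLU kinks to gather at data points was studied in [20]. Our sequence of ever faster stages resembles, in its design, Tao's construction for an averaged fluid equation [18].

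## 3 Main Result

### 3.1 Problem Setup

Let $d\ge2$, let $m$ be even, and consider
$$f(x;W)=\frac1{\sqrt m}\sum_{j=1}^m a_j\max\{\langle W_j,x\rangle,0\},\qquad x\in\mathbb S^{d-1}.$$
We use the symmetric initialization of [21, Remark 2]. The neurons form $m/2$ independent pairs. The two neurons of a pair have the same initial weight, drawn from $N(0,I_d)$, and opposite signs $a_j=\pm1$. Write $f_t=f(\cdot;W(t))$, so that $f_0=0$.

Given a stream $(X_t,y_t)$ and step sizes $\eta_t\in(0,1]$, SGD on the quadratic loss performs
$$W_j(t+1)=W_j(t)+\frac{a_j}{\sqrt m}\,\eta_tr_t\,\mathbf 1\{\langle W_j(t),X_t\rangle\ge0\}\,X_t,\qquad r_t=y_t-f_t(X_t).\tag{1}$$

If $x$ and $x'$ form the angle $u\in[0,\pi]$, the NTK is
$$\Phi(x,x')=\langle x,x'\rangle\,\mathbb P_{w\sim N(0,I_d)}\big[\langle w,x\rangle\ge0,\ \langle w,x'\rangle\ge0\big]=\frac{(\pi-u)\cos u}{2\pi}.$$
It is 1-Lipschitz in $u$, and $\Phi(x,x)=1/2$. Let $\mathcal H$ be its reproducing kernel Hilbert space. Since
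$$\Phi(x,x')-\Phi(-x,x')=\tfrac12\langle x,x'\rangle,\tag{2}$$
every function in $\mathcal H$ has a linear odd part. So does every network.

*Kernel SGD* starts at $\bar f_0=0$ and sets $\bar f_{t+1}=\bar f_t+\eta_t\bar r_t\Phi(X_t,\cdot)$, where $\bar r_t=y_t-\bar f_t(X_t)$. The two cumulative losses are
$$\mathcal L_T=\sum_{t<T}\eta_tr_t^2,\qquad \bar{\mathcal L}_T=\sum_{t<T}\eta_t\bar r_t^2 .$$

We will use the following standard inequality. If $Y\in\mathcal H$, $\eta\in(0,1]$ and $\rho=Y(x)+e$, then expanding the square gives
$$\|Y-\eta\rho\,\Phi(x,\cdot)\|_{\mathcal H}^2\le\|Y\|_{\mathcal H}^2+\eta e^2-\tfrac12\eta\rho^2 .\tag{3}$$
Taking $Y=g-\bar f_t$ and summing, we get, for every $g\in\mathcal H$,
$$\|g-\bar f_T\|_{\mathcal H}^2+\tfrac12\bar{\mathcal L}_T\le\|g\|_{\mathcal H}^2+\sum_{t<T}\eta_t\big(y_t-g(X_t)\big)^2.\tag{4}$$
In particular, when $y_t=f^*(X_t)$ with $f^*\in\mathcal H$, the error and the cumulative loss of kernel SGD are bounded for all time. We denote the error of the network by $\Delta_t=f^*-f_t$.

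### 3.2 Main Theorems

**Theorem 1.** *Let $\delta\in(0,1)$ and $\varepsilon=C_0\sqrt{(d+\log(1/\delta))/m}$, where $C_0$ is a universal constant. With probability at least $1-\delta$ over the initialization, the following holds for all streams, step sizes and horizons with $S_T\ge1$. If*
$$\gamma:=4\sqrt{S_T^3\bar{\mathcal L}_T/m}+3S_T\varepsilon\le\tfrac38,$$
*then $\mathcal L_T\le4\bar{\mathcal L}_T$, and*
$$\Big(\sum_{t<T}\eta_t(r_t-\bar r_t)^2\Big)^{1/2}\le3\gamma\sqrt{\bar{\mathcal L}_T},\qquad \max_{t\le T}\|f_t-\bar f_t\|_\infty\le5\gamma\sqrt{\bar{\mathcal L}_T}.$$

For a fixed noiseless target, (4) shows that both discrepancies vanish when $m\gg S_T^3+dS_T^2$. The next theorem describes the other side of the threshold.

**Theorem 2.** *Let $f^*\in\mathcal H$ be Lipschitz, with odd part $\langle\beta,x\rangle$ and $R=\|\beta\|>0$. Let $\delta\in(0,1)$. There are constants $C,c>0$, depending only on $\delta$, $\|f^*\|_{\mathcal H}/R$ and $\mathrm{Lip}(f^*)/R$, with the following property. Suppose that the step sizes are deterministic and*
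$$C\,(R^2+R^{-4})\le m\le R^2S_T^3/C.\tag{5}$$
*Then there are $T'\le T$ and deterministic distributions $\mu_0,\dots,\mu_{T'-1}$, each uniform on four points, with $\mu_{t+1}\ne\mu_t$ at most $\log m$ times. If the $X_t\sim\mu_t$ are independent and $y_t=f^*(X_t)$, then with probability at least $1-\delta$,*
$$\mathcal L_{T'}\ge cm,\qquad \|\Delta_{T'}\|_{L^2(\mu_{T'-1})}\ge c\sqrt m,\qquad \|\Delta_{T'}\|_{L^2(\mathrm{uniform})}\ge c\sqrt{m/d}.$$

For a linear target, (2) gives $\|f^*\|_{\mathcal H}=2R$, so the constants depend only on $\delta$.

**Theorem 3.** *Under the hypotheses of Theorem 2, there is a single four-point distribution $\mu$ such that, for i.i.d. $X_t\sim\mu$ and $y_t=f^*(X_t)$, with probability at least $1-\delta$,*
$$\sum_{t<T}\eta_t(r_t-\bar r_t)^2\ge cR^2,\qquad \max_{t\le T}\|f_t-\bar f_t\|_\infty\ge cR.$$

**Corollary 1.** *Fix $d$ and $\delta$, and let $S_T\ge1$. There are $C,c>0$ such that each of the following holds with probability at least $1-\delta$.*

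1. *If $m\ge CS_T^4$, then $\mathcal L_T\le8S_T$ for all streams with $|y_t|\le1$.*
2. *If $C\le m\le S_T^4/C$, then $\mathcal L_T\ge cm$ and $\max_{t\le T}\|f_t\|_\infty\ge c\sqrt m$ on a suitable stream of independent samples with $|y_t|\le1$.*

In fixed dimension, the critical widths therefore have the following orders.

| Step size | Noiseless fixed target | Arbitrary bounded labels |
|---|---|---|
| constant | $T^3$ | $T^4$ |
| $1/\sqrt T$ | $T^{3/2}$ | $T^2$ |
| $\theta/(t+1)$ | $\log^3T$ | $\log^4T$ |

**Remark 1.** The loss in Theorem 2 has the largest possible order in fixed dimension. By homogeneity, $\|W(t+1)\|_F^2\le\|W(t)\|_F^2+2\eta_ty_t^2-\eta_tr_t^2/2$. Hence $\mathcal L_T\le2\|W(0)\|_F^2+4\sum_t\eta_ty_t^2$. So the worst-case loss jumps from $O(1)$ to $\Theta(m)$ as $S_T$ crosses a constant-factor window around $m^{1/3}$.

**Remark 2.** The cubic law comes from the kink of the ReLU. Suppose instead that the activation has first and second derivatives bounded by 1, and that $y_t=\langle\nabla_Wf(X_t;W(0)),B\rangle$ with $\|B\|_F=R$. Put $Z_t=W(0)+B-W(t)$. While $\|Z_t\|_F\le2R$, Taylor's formula gives $r_t=\langle\nabla_Wf(X_t;W(t)),Z_t\rangle+O(R^2/\sqrt m)$. Therefore
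$$\|Z_{t+1}\|_F^2\le\|Z_t\|_F^2+O(\eta_tR^4/m)-\eta_tr_t^2/2.$$
In that case, width $m\ge CR^2S_T$ already keeps the loss bounded.

## 4 Proof of Theorem 1

Let $H_0(x,x')$ be $\langle x,x'\rangle$ times the fraction of neurons whose initial gates at $x$ and $x'$ both equal 1. Let $\Omega(\varepsilon)$ be the event that, for all unit vectors $x,x'$ and all $u\ge0$,
$$|H_0(x,x')-\Phi(x,x')|\le\varepsilon,\qquad \frac1m\#\{j:|\langle W_j(0),x\rangle|\le u\}\le u+\varepsilon .$$

**Lemma 1** (as in [21, Lemma 9]). *For $\varepsilon$ as in Theorem 1, $\mathbb P[\Omega(\varepsilon)]\ge1-\delta$.*

*Proof.* Both conditions concern intersections of two half-spaces, a class of VC dimension $O(d)$. For $m/2$ independent points, the expected uniform deviation over this class is $O(\sqrt{d/m})$ [19, Theorem 8.3.23]. Apply McDiarmid's inequality, and use $\mathbb P[|N(0,1)|\le u]\le u$. ∎

Put $V_t=m^{-1/2}\sum_{n<t}\eta_n|r_n|$. By (1), the path of each neuron up to time $t$ has length at most $V_t$.

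**Lemma 2.** *On $\Omega(\varepsilon)$, we have $f_{t+1}-f_t=\eta_tr_tK_t$ for a function $K_t$ with $\|K_t-\Phi(X_t,\cdot)\|_\infty\le2V_{t+1}+3\varepsilon$.*

*Proof.* Let $g_j(x)$ be the average of the gate at $x$ along the segment from $W_j(t)$ to $W_j(t+1)$. The identity holds with
$$K_t(x)=\frac{\langle x,X_t\rangle}m\sum_j\mathbf 1\{\langle W_j(t),X_t\rangle\ge0\}\,g_j(x).$$
The $j$-th term agrees with that of $H_0(x,X_t)$ unless $|\langle W_j(0),x\rangle|\le V_{t+1}$ or $|\langle W_j(0),X_t\rangle|\le V_{t+1}$. At most a fraction $2(V_{t+1}+\varepsilon)$ of the neurons are of this kind. ∎

*Proof of Theorem 1.* We show by induction on $n\le T$ that $\mathcal L_n\le4\bar{\mathcal L}_T$. Assume this for $n-1$. By Cauchy–Schwarz, $V_{n-1}\le2\sqrt{S_T\bar{\mathcal L}_T/m}$.

Let $\mathbf r,\bar{\mathbf r},\mathbf y\in\mathbb R^n$ have entries $\sqrt{\eta_t}r_t$, $\sqrt{\eta_t}\bar r_t$ and $\sqrt{\eta_t}y_t$ for $t<n$. Let $A_{ts}=\sqrt{\eta_t\eta_s}\,\Phi(X_t,X_s)$, and let $L$ be the strictly lower triangular part of $A$. By Lemma 2,
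$$(I+L)\bar{\mathbf r}=\mathbf y,\qquad (I+L+E)\mathbf r=\mathbf y,\qquad \|E\|_F\le S_T(2V_{n-1}+3\varepsilon)\le\gamma .$$
Thus $v=\mathbf r-\bar{\mathbf r}$ solves $(I+L)v=-E\mathbf r$. The matrix $A$ is positive semidefinite with diagonal at most $1/2$, so
$$\tfrac34\|v\|^2+\tfrac12v^\top Av\le v^\top(I+L)v\le\gamma\|v\|\|\mathbf r\| .$$
Hence $\|v\|\le\frac43\gamma\|\mathbf r\|\le\frac12\|\mathbf r\|$. This gives $\|\mathbf r\|\le2\|\bar{\mathbf r}\|$ and completes the induction. It also gives $\|v\|\le\frac83\gamma\sqrt{\bar{\mathcal L}_T}$ and $\frac12v^\top Av\le\frac{16}3\gamma^2\bar{\mathcal L}_T$.

Finally,
$$f_n-\bar f_n=\sum_{t<n}\eta_t(r_t-\bar r_t)\Phi(X_t,\cdot)+\sum_{t<n}\eta_tr_t\big(K_t-\Phi(X_t,\cdot)\big).$$
The first sum has squared $\mathcal H$-norm $v^\top Av$, so its supremum is at most $(v^\top Av/2)^{1/2}\le3\gamma\sqrt{\bar{\mathcal L}_T}$. The second is at most $2\sqrt{S_T\bar{\mathcal L}_T}\cdot\gamma/S_T\le2\gamma\sqrt{\bar{\mathcal L}_T}$. ∎

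## 5 Proof of Theorem 2

### 5.1 Proof Overview

Choose orthonormal vectors $e_1,e_2$ with $\beta=-Re_2$, and put $x(u)=e_1\cos u+e_2\sin u$. All inputs lie on this circle, and suprema are now taken over it. Only the coordinates
$$z_j(t)=\langle W_j(t),e_1\rangle,\qquad h_j(t)=\langle W_j(t),e_2\rangle$$
take part in the dynamics. We write $z_j,h_j$ for their initial values.

**The stream.** The *task* $(\alpha,\varphi)$ is the uniform distribution on
$$x_1=x(\alpha),\qquad x_2=-x(-\alpha),\qquad x_3=x(\varphi),\qquad x_4=-x(\varphi).$$
Define $b_1$ by $1000\,b_1^{3/2}=2R/\sqrt m$, and let $b_k=100^{k-1}b_1$. Let $K$ be the last index with $b_K\le b_*$, where $b_*$ is a small constant. Stage $k$ has scale $b=b_k$ and consists of two tasks.

1. *Clearing.* Run the task $(b,\sqrt b)$ until its step sizes sum to at least $1/b$.
2. *Pumping.* Run the task $(b/2,\varphi)$, with $\varphi=10^{-7}\sqrt b$, until its step sizes sum to at least $16/\varphi^2$.

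The stream ends at time $T'$, after the clearing task of stage $K$. The times belonging to a task or stage include both of its endpoints.

Fix a constant $\Lambda\ge10^{16}$ such that $\|f^*\|_{\mathcal H}^2/m\le\Lambda b_1^3/10$. The step sizes of stage $k$ sum to at most $\Lambda/b_k$. Condition (5) ensures that $K\ge2$, that $T'\le T$, and that $mb_1^2$ is large.

From now on, $b$ denotes the scale of the current stage. Constants in $O(\cdot)$ depend only on $\Lambda$ and $\mathrm{Lip}(f^*)/R$. We choose $b_*$ last, small enough to absorb all terms of higher order in $b$.

**Rescaled quantities.** Put
$$D_t=\Delta_t/\sqrt m,\qquad \rho_t=D_t(X_t),\qquad q_t=\eta_t\rho_t .$$
A neuron with gate 1 at step $t$ moves by $a_jq_tX_t$, and $V_t=\sum_{n<t}|q_n|$.

The *anchors* of the four inputs are $p_1=e_1$, $p_2=-e_1$, $p_3=x_3$ and $p_4=x_4$. Let $P_t$ be the anchor of $X_t$, and define
$$G_t=D_0-\sum_{n<t}q_n\Phi(P_n,\cdot)\in\mathcal H .$$

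Define the planar vector $\ell_t$ by $D_t(x)-D_t(-x)=\langle\ell_t,x\rangle$. The quantity that blows up is the slope $\lambda_t=-\langle\ell_t,e_2\rangle$. It starts at $\lambda_0=1000\,b_1^{3/2}$.

Let $\nu=(1,-1,-1,1)$. Within a task, set
$$J_t=D_t(x(\alpha))-D_t(x(-\alpha)),\qquad U_t=\sum_{i=1}^4\nu_iD_t(x_i)=J_t+\langle\ell_t,\,x(-\alpha)-x(\varphi)\rangle.\tag{6}$$
For an interval $I$ of steps within the task, let
$$M_i(I)=\sum_{t\in I:\,X_t=x_i}q_t,\qquad Q(I)=\tfrac14\langle\nu,M(I)\rangle .$$

The idea is as follows. SGD drives $U_t\approx J_t+\varphi\lambda_t$ toward zero. It can change the jump $J_t$ appreciably only by moving neurons whose kinks lie between $x(-\alpha)$ and $x(\alpha)$. Clearing expels most of them and leaves $J_t\le-b^2/4$. During pumping, SGD must therefore cancel the jump by raising $\lambda_t$ toward $|J_t|/\varphi$. This value is large because $\varphi$ is small.

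**Good events.** At scale $b=b_k$, define
$$\mathcal W_k=\{j:|z_j|\le1.01\,b|h_j|\},\qquad \mathcal T_k=\{j:\ 0.02\,b|h_j|\le|z_j|\le0.99\,b|h_j|,\ \ 0.1\le|h_j|\le10\}.$$
We use three events.

- $\Omega_1$ is the event $\Omega(b_1)$, restricted to inputs on the circle.
- $\Omega_2$ is the event that $\frac1m\sum_{j\in\mathcal W_k}|h_j|\le0.82\,b_k$ and $\frac1m\sum_{j\in\mathcal T_k}|h_j|\ge0.75\,b_k$ for all $k\le K$.
- $\Omega_3$ is the event that, for every interval $I$ in every task,
$$\Big|Q(I)-\frac1{16}\sum_{t\in I}\eta_tU_t\Big|\le2b^{5/4}.\tag{7}$$

**Proposition 1.** *On $\Omega_1\cap\Omega_2$, for every realization of the inputs and every time $t$ of a stage with scale $b$,*
$$V_t\le2\Lambda b,\qquad \|G_t\|_{\mathcal H}^2\le2\Lambda b^3.\tag{8}$$
*Moreover, the sum of $\eta_t\rho_t^2$ over the stage is at most $3\Lambda b^3$.*

**Proposition 2.** *Assume $\Omega_1\cap\Omega_2\cap\Omega_3$, and suppose that a stage starts with $\lambda_t\ge1000\,b^{3/2}$. Then $\lambda_t\ge850\,b^{3/2}$ and $U_t\ge800\,b^2$ throughout clearing. At the end of pumping, $\lambda_t\ge1400\,(100b)^{3/2}$.*

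*Proof of Theorem 2.* Section 5.4 shows that the three events hold together with probability at least $1-\delta$. By induction, Proposition 2 applies to every stage. In the last stage, $b>b_*/100$.

By Cauchy–Schwarz, $\|D_{T'}\|_{L^2(\mu_{T'-1})}\ge U_{T'}/4\ge200\,b^2$. The odd part of $D_{T'}$ is linear with gradient of norm at least $\lambda_{T'}/2$. Hence $\|D_{T'}\|_{L^2(\mathrm{uniform})}\ge425\,b^{3/2}/\sqrt d$.

Finally, (7) gives $Q(I)\ge49b$ for the whole last task $I$. Since $Q(I)^2\le(2/b)\sum_{t\in I}\eta_t\rho_t^2$, we obtain $\mathcal L_{T'}\ge mb^3$. ∎

### 5.2 Proof of Proposition 1

We work on $\Omega_1\cap\Omega_2$. Call a time *controlled* if (8) holds at that time and at all earlier times, each with the scale of its own stage. The three lemmas below are proved in Appendix A.

**Lemma 3.** *For each task, there is a linear map $\mathcal I:\nu^\perp\to\mathcal H$ with $(\mathcal I\zeta)(p_i)=\zeta_i$ and $\|\mathcal I\zeta\|_{\mathcal H}=O(b^{-1/4})\|\zeta\|$.*

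The lines orthogonal to $e_1$ and $x(\varphi)$ cut the plane into four open sectors. A neuron *follows a sector* on an interval $I$ if, at each step $t\in I$, its gate at $X_t$ equals the gate of that sector at $P_t$.

**Lemma 4.** *Let $t$ be a controlled time of a task, and let $I$ be an interval of steps of this task completed by time $t$.*

1. *We have $\|D_t-G_t\|_\infty=O(b^2)$. Each of $\|D_t\|_\infty$, $\|\ell_t\|$, $|q_t|$ and $\max_j|h_j(t)-h_j|$ is $O(b^{3/2})$.*
2. *The vector $\xi_t=(D_t(x_i)-G_t(p_i))_{i\le4}$ satisfies $\|\xi_t\|=O(b^2)$. If step $t$ belongs to the task, then $\|\xi_{t+1}-\xi_t\|=O(b|q_t|)$.*
3. *We have $M(I)=Q(I)\nu+O(b^{5/4})$.*
4. *A neuron that follows a sector on $I$ has net displacement $O(b^{5/4})$ over $I$.*

Let $\chi_j(t)\in[0,1]$ be the average gate of $W_j(t)$ on the chord from $x(-\alpha)$ to $x(\alpha)$, for the current value of $\alpha$.

**Lemma 5.** *Let $t$ be a controlled time of stage $k$. At the start of the stage, every neuron in $\mathcal T_k$ is within $O(b^{5/4})$ of its initial position. Moreover,*
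$$J_t=-\frac{2\sin\alpha}m\sum_{j\in\mathcal W_k}a_jh_j\big(\chi_j(t)-\chi_j(0)\big)+O(b^{17/8}).\tag{9}$$
*In particular, $|J_t|\le2b^2$.*

The constant 2 does not depend on $\Lambda$, and this is what allows the induction to close.

*Proof of Proposition 1.* Time 0 is controlled. Suppose that $t$ is controlled, and consider the task containing step $t$. Write $G_t(x)-G_t(-x)=\langle\ell^G_t,x\rangle$. By Lemma 4, $\|\ell_t-\ell_t^G\|=O(b^2)$. Then (6) gives
$$\langle\nu,\xi_t\rangle=J_t+\langle\ell_t,\,x(-\alpha)-e_1\rangle+\langle\ell_t-\ell^G_t,\,e_1-x(\varphi)\rangle=J_t+O(b^{5/2}).$$
Hence $|\langle\nu,\xi_t\rangle|\le3b^2$.

We absorb the rest of $\xi_t$ into $G_t$ by setting
$$Y_t=G_t+\mathcal I\big(\xi_t-\tfrac14\langle\nu,\xi_t\rangle\nu\big).$$
Then $|\rho_t-Y_t(P_t)|\le b^2$. By Lemmas 3 and 4, in the norm of $\mathcal H$,
$$Y_t=G_t+O(b^{7/4}),\qquad Y_{t+1}=Y_t-\eta_t\rho_t\Phi(P_t,\cdot)+O(b^{3/4}|q_t|).$$
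Both $\|Y_t\|_{\mathcal H}$ and $|q_t|$ are $O(b^{3/2})$. So (3) yields
$$\|Y_{t+1}\|_{\mathcal H}^2\le\|Y_t\|_{\mathcal H}^2+\eta_tb^4-\tfrac12\eta_t\rho_t^2+O(b^{9/4}|q_t|).$$

Sum this inequality from the start $t_0$ of the stage. Replacing $\|Y\|_{\mathcal H}^2$ by $\|G\|_{\mathcal H}^2$ at the endpoints of the at most two tasks costs $O(b^{13/4})$. We also have $\|G_{t_0}\|_{\mathcal H}^2\le\Lambda b^3/10$, by the choice of $\Lambda$ if $k=1$ and by (8) for the previous stage otherwise. Therefore
$$\|G_{t+1}\|_{\mathcal H}^2+\frac12\sum_{n=t_0}^t\eta_n\rho_n^2\le\frac{\Lambda b^3}{10}+\Lambda b^3+O(b^{13/4})\le1.2\,\Lambda b^3 .$$
By Cauchy–Schwarz,
$$V_{t+1}\le0.02\,\Lambda b+\sqrt{(\Lambda/b)\cdot2.4\,\Lambda b^3}\le2\Lambda b .$$
Thus $t+1$ is controlled. ∎

### 5.3 Proof of Proposition 2

By Proposition 1, Lemmas 4 and 5 hold at all times.

**Evolution of the slope.** By (6) and Lemma 4,
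$$U_t=J_t+\varphi\lambda_t+O(b^{5/2}).\tag{10}$$
By (2), $\ell^G_{t+1}=\ell^G_t-q_tP_t/2$. So over an interval $I$ of a task, $\lambda$ changes by
$$\tfrac12\sin\varphi\,\big(M_3(I)-M_4(I)\big)+O(b^2)=-\varphi\,Q(I)+O(b^{7/4}).\tag{11}$$
If the task starts at $t_0$, then (7), (10) and (11) give
$$\lambda_t=\lambda_{t_0}-\frac\varphi{16}\sum_{n=t_0}^{t-1}\eta_n(J_n+\varphi\lambda_n)+O(b^{7/4}).$$
In both tasks $\varphi^2\sum_n\eta_n\le17$. By the discrete Grönwall inequality, $\lambda_t$ is within $O(b^{7/4})$ of the solution of the same linear recursion without the error term. Hence
$$\lambda_t\ge\Pi_t\lambda_{t_0}+(1-\Pi_t)\min_{t_0\le n\le t}\frac{-J_n}\varphi-O(b^{7/4}),\qquad \Pi_t=\prod_{n=t_0}^{t-1}\Big(1-\frac{\eta_n\varphi^2}{16}\Big).\tag{12}$$

**The clearing task.** Here $\Pi_t\ge0.9$ and $|J_n|/\varphi\le2b^{3/2}$. So (12) gives $\lambda_t\ge850\,b^{3/2}$, and (10) gives $U_t\ge800\,b^2$. By (7), every interval $I$ of this task satisfies
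$$Q(I)\ge50\,b^2\sum_{t\in I}\eta_t-2b^{5/4}.\tag{13}$$

**Expulsion of the neurons.** Fix $j\in\mathcal T_k$, and put
$$\varsigma=\operatorname{sgn}(a_jh_j),\qquad Z_t=\varsigma z_j(t),\qquad L=b|h_j|\in[b/10,\,10b].$$
Throughout the stage, $z_j(t)=O(b)$ and $h_j(t)=h_j+O(b^{3/2})$. So the gates of the neuron at $x_3$ and $x_4$ are always those of the vector $(0,h_j)$.

During clearing, call the neuron *inside* if its gates at $x_1$ and $x_2$ are equal. Since $x_1+x_2=2e_2\sin b$, both gates then equal $\mathbf 1\{h_j>0\}$, and $|Z_t|\le L+O(b^2)$. If the neuron is not inside, then $|Z_t|\ge L-O(b^2)$.

Suppose the neuron is inside at all steps of an interval $I$. We compare it with one of the two sectors adjacent to $(0,h_j)$.

- If $h_j>0$, its gates agree with those of the sector on the side $z<0$, except that its gate at $x_1$ is 1 instead of 0.
- If $h_j<0$, its gates agree with those of the sector on the side $z>0$, except that its gate at $x_1$ is 0 instead of 1.

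By parts 3 and 4 of Lemma 4, in either case the change of $Z$ over $I$ is
$$M_1(I)\cos b+O(b^{5/4})=Q(I)+O(b^{5/4})\ge-O(b^{5/4}).\tag{14}$$

By Lemma 5, the neuron starts the stage inside, with $|Z_t|\le0.99L+O(b^{5/4})$. It cannot stay inside for the whole task, because (13) and (14) would then raise $Z$ by at least $49b$, while $2L\le20b$. By (14), it first leaves on the side $Z>0$.

One step changes $Z$ by $O(b^{3/2})$. So any later period spent inside starts with $Z\ge L-O(b^{3/2})$. By (14), $Z\ge L-O(b^{5/4})$ throughout such a period, including its exit time. At the end of clearing, therefore,
$$\varsigma z_j(t)\ge b|h_j|-O(b^{5/4}).$$

**The pumping task.** Now $\alpha=b/2$. At the start of the task, the preactivation of neuron $j\in\mathcal T_k$ on the new chord has sign $\varsigma$ and magnitude at least $L/3$. By induction on time and Lemma 4(4), the neuron follows one sector for the whole task and moves by only $O(b^{5/4})$. Hence
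$$\chi_j(t)=\mathbf 1\{a_jh_j>0\}\qquad\text{for all }j\in\mathcal T_k .$$

The two neurons of a pair have the same $h_j$ and $\chi_j(0)$, and opposite signs $a_j$. So each pair in $\mathcal T_k$ contributes exactly $|h_j|$ to the sum in (9). Every other neuron contributes at least $-|h_j|$. By $\Omega_2$,
$$-J_t\ge2\sin(b/2)\,\big(0.375\,b-0.07\,b\big)-O(b^{17/8})\ge b^2/4$$
throughout the task.

At the end of the task, $\Pi_t\le e^{-1}$, and we already know that $\lambda_{t_0}\ge0$. So (12) gives
$$\lambda_t\ge\frac{1-e^{-1}}{4\cdot10^{-7}}\,b^{3/2}-O(b^{7/4})\ge1400\,(100b)^{3/2}.\qquad∎$$

### 5.4 The Events $\Omega_1,\Omega_2,\Omega_3$ Have High Probability

Lemma 1 in dimension two gives $\mathbb P[\Omega_1^c]\le\delta/4$ once $mb_1^2$ is large.

For $\Omega_2$, condition on $h_j$ and integrate over $z_j$. The first average has mean at most $1.01\sqrt{2/\pi}\,b\le0.81\,b$. The second has mean at least
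$$0.97\sqrt{2/\pi}\,e^{-50b^2}\,b\;\mathbb E\big[h_j^2\,\mathbf 1\{0.1\le|h_j|\le10\}\big]\ge0.77\,b .$$
Each is an average of $m/2$ independent sub-Gaussian variables. Hence $\mathbb P[\Omega_2^c]\le4\sum_k\exp(-c'mb_k^2)\le\delta/4$, where $c'>0$ is universal.

Finally, condition on an initialization in $\Omega_1\cap\Omega_2$. Given the past, the increment of $Q$ at step $t$ has mean $\eta_tU_t/16$. Its square is at most $\eta_t\rho_t^2/16$. By Proposition 1, the centered increments over a task form a martingale with second moment at most $3\Lambda b^3/16$.

By Doob's inequality, the absolute value of this martingale ever exceeds $b^{5/4}$ with probability at most $3\Lambda\sqrt b/16$. Summing over the tasks, $\Omega_3$ fails with conditional probability at most $\Lambda\sqrt{b_*}\le\delta/4$.

## 6 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Let $\mu$ be the clearing task of stage 1, so $b=b_1$. Consider the times $t$ of this task, and write $Q_t=Q([0,t))$. Use bars for the corresponding quantities of kernel SGD.

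By (4), $\|\bar D_t\|_{\mathcal H}=O(b^{3/2})$ and $\sum_t\eta_t\bar\rho_t^2\le\Lambda b^3$. Hence $\bar V_t=O(b)$. Since $\|\Phi(x_i,\cdot)-\Phi(p_i,\cdot)\|_{\mathcal H}=O(\sqrt b)$, also $\|\bar G_t\|_{\mathcal H}=O(b^{3/2})$. The derivations of Lemma 4(3), (10) and (11) therefore apply to kernel SGD. So does that of (7), outside a further event of probability $\delta/4$.

The explicit formula for $\Phi$ gives
$$\big(\Phi(x_i,x(b))-\Phi(x_i,x(-b))\big)_{i\le4}=\frac b\pi\,(1,-1,1,1)+O(b^{3/2}).$$
Thus $\bar J_t=-\frac2\pi b\,\bar Q_t+O(b^{9/4})$. The jump of kernel SGD keeps growing, whereas $|J_t|\le2b^2$.

Suppose that $|Q_t-\bar Q_t|\le b/2$ throughout the task. By (10), (11) and (13),
$$U_t-\bar U_t=J_t-\bar J_t-b(Q_t-\bar Q_t)+O(b^{9/4})\ge\frac{100}\pi b^3S_t-3b^2 .$$
Apply (7) to both learners. At the end of the task we get
$$Q_t-\bar Q_t\ge\frac1{16}\Big(\frac{50}\pi-3\Big)b-O(b^{5/4})>\frac b2,$$
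a contradiction.

So $|Q_t-\bar Q_t|>b/2$ at some time $t$. Cauchy–Schwarz then gives $\sum_n\eta_n(\rho_n-\bar\rho_n)^2\ge b^3$, and (11) gives $|\lambda_t-\bar\lambda_t|\ge b^{3/2}/3$. Both claims follow, because $\sqrt m\,b^{3/2}=R/500$. ∎

*Proof of Corollary 1.* Taking $g=0$ in (4) gives $\bar{\mathcal L}_T\le2S_T$. Part 1 then follows from Theorem 1.

For part 2, run the construction of Section 5 with a linear target of norm $R=m^{1/8}$, so that (5) holds. The labels in stage 1 are at most $R\sqrt{b_1}\le1$ in absolute value. After stage 1, replace the target by zero.

This replacement subtracts $D_0$ from both $D_t$ and $G_t$. It changes $\lambda_t$ and $\|G_t\|_{\mathcal H}$ by at most $1000\,b_1^{3/2}=b_2^{3/2}$. Stage 2 thus still starts with $\lambda_t\ge1000\,b_2^{3/2}$ and $\|G_t\|_{\mathcal H}^2\le\Lambda b_2^3/10$. The rest of the proof is unchanged. ∎

## 7 Conclusion

In fixed dimension, one-pass SGD on a two-layer ReLU network follows its tangent kernel on all noiseless streams until the total step size reaches order $m^{1/3}$. This order cannot be improved, even for i.i.d. data. Beyond it, a logarithmic number of shifts in the input distribution can raise the error to order $\sqrt m$.

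The results have several limits. The constants in the lower bounds are very large, and the distributions depend on $m$. For i.i.d. streams we prove only that the kernel approximation fails, not that the error blows up. We do not know whether the term $dS_T^2$ is needed for adaptive streams, or whether the cascade extends to deep networks.

## A Proofs of Technical Lemmas in Section 5

### A.1 Proof of Lemma 3

Let $\Gamma=(\Phi(p_i,p_{i'}))_{i,i'\le4}$. Its first row is
$$\Big(\frac12,\ 0,\ \frac{(\pi-\varphi)\cos\varphi}{2\pi},\ -\frac{\varphi\cos\varphi}{2\pi}\Big).$$
By symmetry, its eigenvectors are $\nu$, $(1,1,1,1)$, $(1,-1,1,-1)$ and $(1,1,-1,-1)$. The last three have eigenvalues
$$\frac{1+\cos\varphi}2-\frac{\varphi\cos\varphi}\pi,\qquad \frac{1+\cos\varphi}2,\qquad \frac{1-\cos\varphi}2+\frac{\varphi\cos\varphi}\pi .$$
For small $\varphi$, each is at least $\varphi/4$. Set $\mathcal I\zeta=\sum_i(\Gamma^{-1}\zeta)_i\Phi(p_i,\cdot)$. Then $\|\mathcal I\zeta\|_{\mathcal H}^2=\zeta^\top\Gamma^{-1}\zeta\le4\|\zeta\|^2/\varphi$, and $\varphi\ge10^{-7}\sqrt b$. ∎

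### A.2 Proof of Lemma 4

*Parts 1 and 2.* Every input used so far lies within distance $b$ of its anchor. Suppose that $V_{n+1}=O(b)$ and $\|x-x'\|\le b$. Lemma 2 and the Lipschitz property of $\Phi$ give
$$\big[D_{n+1}(x)-G_{n+1}(x')\big]-\big[D_n(x)-G_n(x')\big]=O(b|q_n|).\tag{15}$$
Sum over $n<t$, using $G_0=D_0$ and $\mathrm{Lip}(D_0)=O(b^{3/2})$. This shows that $\|D_t-G_t\|_\infty$ and $\|\xi_t\|$ are $O(b^2)$.

By (8), it follows that $\|D_t\|_\infty$, $\|\ell_t\|$ and $|q_t|$ are $O(b^{3/2})$. In particular $V_{t+1}\le3\Lambda b$, so (15) also holds for $n=t$. Every input used so far has $|\langle X_n,e_2\rangle|\le\sqrt b$. Hence $|h_j(t)-h_j|\le\sqrt b\,V_t=O(b^{3/2})$.

*Part 3.* The function $g=\sum_iM_i(I)\Phi(p_i,\cdot)$ is the difference of the values of $G$ at the endpoints of $I$. So $\|g\|_{\mathcal H}=O(b^{3/2})$. For a unit vector $\zeta\perp\nu$, Lemma 3 gives
$$\langle\zeta,M(I)\rangle=\langle\mathcal I\zeta,g\rangle_{\mathcal H}=O(b^{5/4}).$$

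*Part 4.* Let $\Psi(w)=\sum_iM_i(I)\,\mathbf 1\{\langle w,p_i\rangle\ge0\}\,p_i$. By the definition of $\Phi$,
$$\mathbb E_{w\sim N(0,I_2)}\|\Psi(w)\|^2=\|g\|_{\mathcal H}^2=O(b^3).$$
The function $\Psi$ is constant on each sector, and each sector has probability at least $\varphi/(2\pi)$. So $\|\Psi\|=O(b^{5/4})$ on every sector. A neuron following the sector of $w$ moves by $a_j\Psi(w)+O(bV_t)$, which proves the claim. ∎

### A.3 Proof of Lemma 5

Call a neuron *central* if $|h_j|\ge b^{1/8}$ and $|z_j|\le b^{3/4}|h_j|$.

**Claim.** *Let $t'\le t$, and suppose that all tasks before time $t'$ have $\alpha\le\bar\alpha$, where $\bar\alpha\le b$. Then a central neuron with $|z_j|\ge(\bar\alpha+0.01b)|h_j|$ stays within $O(b^{5/4})$ of its initial position up to time $t'$.*

To prove the claim, first consider the stages with $b_l\le b^{5/4}$. By (8), together they move any neuron by $O(b^{5/4})$.

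Every later task has $\varphi\ge10^{-7}b^{5/8}$, which is much larger than $b^{3/4}$. So at each input $x_i$ of such a task, $\langle W_j(0),x_i\rangle$ has the sign of $\langle W_j(0),p_i\rangle$. Its magnitude is at least $0.005\,b|h_j|\ge0.005\,b^{9/8}$.

As long as its displacement is below $0.005\,b^{9/8}$, the neuron follows the sector of $W_j(0)$ in each of these tasks. Lemma 4(4) then bounds its displacement, including the next step, by
$$O(b^{5/4})+\sum_{l\le k}O(b_l^{5/4})=O(b^{5/4})<0.005\,b^{9/8}.$$
Induction on time proves the claim.

Taking $\bar\alpha=b/100$ gives the assertion about $\mathcal T_k$.

For (9), integrate along the chord:
$$\max\{\langle W_j(t),x(\alpha)\rangle,0\}-\max\{\langle W_j(t),x(-\alpha)\rangle,0\}=2\sin\alpha\;h_j(t)\chi_j(t).$$
Use $f_0=0$, $h_j(t)=h_j+O(b^{3/2})$ and $\mathrm{Lip}(D_0)=O(b^{3/2})$. This gives
$$J_t=-\frac{2\sin\alpha}m\sum_{j=1}^ma_jh_j\big(\chi_j(t)-\chi_j(0)\big)+O(b^{5/2}).$$
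It remains to discard the neurons outside $\mathcal W_k$. They are of three kinds.

- Central neurons have $\chi_j(t)=\chi_j(0)$, by the claim with $\bar\alpha=b$.
- Noncentral neurons with $|h_j|\ge b^{1/8}$ have $|z_j|>b^{3/4}|h_j|$. Their initial preactivations on the chord have magnitude at least $b^{7/8}/2>V_t$. So again $\chi_j(t)=\chi_j(0)$.
- A neuron with $|h_j|<b^{1/8}$ can change $\chi_j$ only if $|z_j|=O(b)$. By $\Omega_1$, such neurons form a fraction $O(b)$ of the total. They contribute $O(b\cdot b\cdot b^{1/8})$ to $J_t$.

This proves (9). Finally, $\Omega_2$ gives $|J_t|\le1.64\,b^2+O(b^{17/8})\le2b^2$. ∎
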